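# A Majority of the Information Suffices for Resilient Distributed Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents makes noisy, heterogeneous linear measurements of a vector parameter, while an adversary rewrites the readings of some of the sensors. We present **SWIFT**, the Signed-Weight Information Filter, a closed-form recursive estimator that never searches over attack sets. On any network that is connected on average, every agent recovers the parameter whenever the observability Gramian of the uncompromised sensors exceeds that of the compromised sensors in the positive definite order. No weaker condition on these two Gramians suffices, even for a centralized estimator. The mean square error decays as $1/t$, with a leading term that is minimax optimal up to an absolute constant. We also show that, after a fixed rescaling of the sensors, every measurement model with redundancy logarithmic in the dimension withstands any fraction below one half of randomly located attacks. We determine the sharp constant in this redundancy requirement.

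## I. Introduction

Networks of inexpensive devices monitor traffic, air quality, and power grids. No device sees the whole state, and any device may be fed false readings. When all sensors measure the same quantity, a majority rule says how much false data the network can survive: fewer than half of the sensors may be compromised [2]. With heterogeneous sensors, the harm done by an attack also depends on which directions of the parameter space the affected sensors observe.

Chen, Kar, and Moura [1] studied this problem for scalar measurement streams with unit measurement vectors $h_p$. Let $\mathcal A$ and $\mathcal N$ be the compromised and uncompromised streams, with Gramians $\mathcal G_{\mathcal A}$ and $\mathcal G_{\mathcal N}$. They showed that their estimator, SAGE, is consistent, with convergence exponent up to $1/4$, when

$$\lambda_{\min}(\mathcal G_{\mathcal N})>\Delta_{\mathcal A}:=\max_{|v_p|\le1}\Big\|\sum_{p\in\mathcal A}v_ph_p\Big\|.\tag{1}$$

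This condition deteriorates with the dimension. With $P$ streams and $M$ unknowns, it forces $|\mathcal A|<(P/M)^2$ (Section VI).

We ask what the majority rule should be for heterogeneous data, and whether a recursive distributed estimator can attain it. The answer is

$$\mathcal G_{\mathcal N}\succ\mathcal G_{\mathcal A}.\tag{2}$$

That is, the uncompromised sensors should hold most of the information in every direction. We call (2) the *information majority* condition.

### A. Literature Review

A centralized estimator can tolerate every attack on $s$ sensors exactly when the model is $2s$-sparse observable [3], [4]. The associated reconstruction problem is NP-hard in general [5]. Efficient estimators therefore rely on further conditions.

One line of work saturates the innovations in a consensus+innovations recursion [6]. It includes [1], [2], the field estimator of [7], and the filter of [8], whose condition again compares a smallest eigenvalue with the number of attacked sensors. A second line minimizes a convex loss. Han, Mo, and Xie [9] characterize the resilience of such estimators by a null space condition. Roy et al. [10] obtain convergence rates for an online $\ell_1$ method, run by a server, under a condition of this type. Section VI shows that neither saturation with a fixed profile of thresholds nor weighted $\ell_1$ minimization attains (2). Both can fail when the attacker holds an arbitrarily small share of the information.

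The closest earlier result is due to Chen, Koehler, Moitra, and Yau [11], who treat centralized regression with randomly located corruptions. They search for a subset of the data that retains most of the covariance in every direction. Alternating least squares with a semidefinite program handles contamination below $1/3$, and a degree-four sum-of-squares relaxation reaches $1/2$. The use of a spectral majority for efficient centralized regression is theirs. We reach the threshold $1/2$ with local, closed-form updates, without knowing the contamination level.

Diakonikolas, Park, and Tzamos [12] combine radial isotropic rescaling [13], [14] with $\ell_1$ regression. They correct randomly located errors from $\tilde O(M^3)$ scalar measurements in general position. We borrow the rescaling idea, in a form related to the finiteness theory of Brascamp–Lieb constants [15]. For scalar measurements, the order $M\log M$ can also be derived from $\ell_1$ row sampling bounds [16], [17]. Our Theorem 3 gives the sharp constant and allows sensors of any dimension.

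Several ingredients of our algorithm are classical. The gains have the form of Cauchy likelihood weights [18]. Consensus on information matrices appears in [19]. The potential $\operatorname{tr}J^{-1}$ comes from spectral sparsification [20], [21], and the reset rule is an expanding truncation [22]. To our knowledge, the signed information update and the identity that governs it (Lemma 1) are new.

### B. Summary of Contributions

Theorem 1 shows that SWIFT is strongly consistent under (2), at the parametric rate, with a transient that is polynomial in the problem parameters. Theorem 2 shows that both the condition and the leading error term are the best that can be guaranteed from the two Gramians. Theorem 3 gives the sharp redundancy at which every heterogeneous model withstands randomly located attacks.

Section II states the model. Section III presents the algorithm and the main results, which Sections IV and V prove. Section VI compares (2) with earlier conditions, and Section VII concludes.

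## II. Background

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_2$ for the spectral norm. For $Q\succeq0$, let $\|Z\|_Q^2=\operatorname{tr}(Z^\top QZ)$.

### B. Measurement and Communication Model

There are $N\ge2$ agents and a finite set $\mathcal P$ of sensors. Agent $n$ owns the sensors in $\mathcal P_n$, and these sets partition $\mathcal P$. At time $t=0,1,\dots$, sensor $p$ reports

$$y_p(t)=H_p\theta^*+w_p(t)+a_p(t).\tag{3}$$

Here $\theta^*\in\mathbb R^M$ is unknown, $H_p\ne0$ is known to the owner of $p$, $w_p$ is noise, and $a_p$ is the attack. A sensor may be one scalar stream, as in [1], or a block of streams that are compromised together. Write $\mathcal G_p=H_p^\top H_p$ and $\mathcal G_{\mathcal X}=\sum_{p\in\mathcal X}\mathcal G_p$.

**Assumption 1.** Each sequence $w_p(t)$ is i.i.d. over time, with mean zero and finite covariance $\Sigma_p$.

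**Assumption 2.** $\mathcal G_{\mathcal P_n}\preceq I$ for every $n$.

Assumption 2 is met by multiplying all measurements by one common constant, which does not affect (2).

At time $t$, the agents communicate over a simple undirected graph with Laplacian $L(t)$ and neighborhoods $\Omega_n(t)$.

**Assumption 3.** The Laplacians are i.i.d., and $\bar\lambda:=\lambda_2(\mathbb E L(t))>0$.

### C. Attack Model

The adversary controls a fixed, unknown set $\mathcal A\subseteq\mathcal P$. Thus $a_p(t)=0$ for $p\in\mathcal N=\mathcal P\setminus\mathcal A$. As in [1], it alters measurements but not messages.

**Assumption 4.** There is a filtration $\{\mathcal F_t\}$ such that the entire noise sequence is $\mathcal F_0$-measurable, $L(t)$ and $a_p(t)$ are $\mathcal F_{t+1}$-measurable, and $L(t)$ is independent of $\mathcal F_t$.

The attack may therefore be unbounded and may depend on $\theta^*$, on the algorithm, and on all past and future noise. It may not depend on future link failures. Throughout, let

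$$D=\mathcal G_{\mathcal N}-\mathcal G_{\mathcal A},\qquad \sigma^2=\sum_{p\in\mathcal N}\operatorname{tr}\Sigma_p .$$

## III. SWIFT: Signed-Weight Information Filter

### A. Algorithm Description

Agent $n$ keeps a state $\Theta_n=(J_n,\xi_n)$, where $J_n\succ0$ is an $M\times M$ matrix and $\xi_n\in\mathbb R^M$. The state defines a scale matrix $S_n=J_n^{-1}$ and a working estimate $x_n=S_n\xi_n$. The agent also keeps an output estimate $\hat x_n$. Initially, $\Theta_n(0)=(I,0)$ and $\hat x_n(0)=0$. Quantities without a time argument are evaluated at time $t$.

*Message Passing:* Agent $n$ sends $\Theta_n$ to its neighbors.

*Estimate Update:* For each $p\in\mathcal P_n$, let $\bar y_p$ be the average of $y_p(0),\dots,y_p(t)$. The agent computes

$$r_p=\bar y_p-H_px_n,\qquad \gamma_p=\|H_pS_n\|,\qquad k_p=\frac{\gamma_p^2}{\gamma_p^2+\|r_p\|^2},\tag{4}$$

and forms

$$B_n=\sum_{p\in\mathcal P_n}(2k_p-1)\mathcal G_p,\qquad g_n=\sum_{p\in\mathcal P_n}2k_pH_p^\top r_p,\qquad U_n=(B_n,\;B_nx_n+g_n).\tag{5}$$

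Its tentative state and its new output are

$$\widetilde\Theta_n=(1-\kappa_t)\Theta_n-\beta\sum_{l\in\Omega_n(t)}(\Theta_n-\Theta_l)+\alpha_tU_n,\tag{6}$$

$$\hat x_n(t+1)=(1-\kappa_t)\hat x_n+\kappa_tx_n .$$

Let $\widetilde S_n,\widetilde x_n$ be the scale and estimate defined by $\widetilde\Theta_n$. If $\operatorname{tr}\widetilde S_n\le R_t$ and $\|\widetilde x_n\|\le R_t$, the agent sets $\Theta_n(t+1)=\widetilde\Theta_n$. Otherwise it resets $\Theta_n(t+1)=(I,0)$. The weights are

$$\alpha_t=\frac{1}{8M(t+16)^{1/3}},\qquad \kappa_t=\frac2{t+16},\qquad R_t=M(t+16)^{1/6},\qquad 0<\beta\le\frac1{4N}.\tag{7}$$

The weight $2k_p-1$ has a sign. A sensor whose innovation is smaller than $\gamma_p$ adds information to $J_n$. A sensor whose innovation is larger *removes* information, which widens the scale in the directions it observes. The thresholds $\gamma_p$ thus adapt to the shape of the current error.

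An agent needs only its own matrices, $M$, and an upper bound on $N$. Each message contains $O(M^2)$ numbers, compared with $M$ for SAGE.

### B. Main Results

**Theorem 1 (Consistency under information majority).** *Let Assumptions 1–4 hold, and suppose that $\mathcal G_{\mathcal N}\succ\mathcal G_{\mathcal A}$. Then, for every agent $n$ and every $t\ge1$,*

$$\mathbb E\,\|\hat x_n(t)-\theta^*\|_D^2\le\frac{9\sigma^2}{t}+\frac{C}{t^{4/3}},\tag{8}$$

*where $C$ is bounded by a fixed polynomial in $N$, $M$, $1/\lambda_{\min}(D)$, $1/(\beta\bar\lambda)$, and $\|\theta^*\|$. Moreover, for every $\tau_0<1/2$,*

$$\mathbb P\Big(\lim_{t\to\infty}t^{\tau_0}\|\hat x_n(t)-\theta^*\|=0\Big)=1.\tag{9}$$

The leading term in (8) depends on neither the network nor the values of the attack.

For the converse, say that an attack set has *type* $(X,Y)$ if $\mathcal G_{\mathcal N}=X$ and $\mathcal G_{\mathcal A}=Y$. The next result applies to all estimators, including centralized ones that know the type.

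**Theorem 2 (Optimality).** *Let $X,Y\succeq0$.*

*(a) Suppose that $X-Y$ is not positive definite. Then there is a noiseless model in which two distinct parameters, each under an attack of type $(X,Y)$, produce identical measurements at all times.*

*(b) Suppose that $D=X-Y\succ0$, and let $\sigma>0$. Then there is a model with Gaussian noise of total variance $\sigma^2$ with the following property. Every estimator based on $t\ge1$ rounds of measurements has $\mathbb E\|\hat x-\theta^*\|_D^2\ge\sigma^2/(7t)$ for some $\|\theta^*\|_D\le\sigma$ and some attack of type $(X,Y)$.*

Thus the two Gramians guarantee consistent estimation if and only if (2) holds. A particular model may, of course, permit more than its Gramians guarantee.

Condition (2) depends on how the individual sensors are scaled, and the designer may choose this scaling in advance. Define the *redundancy*

$$\rho=\min_{\mathcal U\ne\{0\}}\ \frac1{\dim\mathcal U}\sum_{p\in\mathcal P}\dim(H_p\,\mathcal U),\tag{10}$$

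where $\mathcal U$ ranges over subspaces of $\mathbb R^M$. If the sensors split into $j$ disjoint groups, each with an invertible Gramian, then $\rho\ge j$. For $P\ge M$ scalar sensors in general position, $\rho=P/M$.

**Theorem 3 (Randomly located attacks).** *Let $0<\epsilon<1/2$.*

*(a) For every model and every $0<\rho_0<\rho$, there are invertible matrices $W_p$, depending only on the measurement matrices and $\rho_0$, such that the rescaled sensors $W_py_p$ have the following properties. Every set with $|\mathcal A|<\rho_0/2$ satisfies (2). If the sensors are compromised independently, each with probability at most $\epsilon$, then*

$$\mathbb P\big(\text{(2) fails}\big)\le M\,\big(4\epsilon(1-\epsilon)\big)^{\rho_0/2}.\tag{11}$$

*(b) Let each coordinate of $\theta^*$ be measured by $\rho$ noiseless sensors. This model has redundancy $\rho$. Let each sensor be compromised independently with probability $\epsilon$. For every estimator, there are a parameter and an attack under which it is consistent with probability at most*

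$$\exp\Big(-\frac{M\sqrt\epsilon}{2(\rho+1)}\big(4\epsilon(1-\epsilon)\big)^{\rho/2}\Big).\tag{12}$$

In (a), the adversary may choose the attack values after seeing $\mathcal A$. The two parts identify a sharp threshold,

$$\rho^*=\frac{2\ln M}{\ln\frac1{4\epsilon(1-\epsilon)}}.$$

Fix $\epsilon$ and $c>0$, and let $M\to\infty$. If $\rho\ge(1+c)\rho^*$, then SWIFT is consistent on *every* rescaled model with probability tending to one. If $\rho\le(1-c)\rho^*$, then every estimator fails on the model in (b) with probability tending to one. In this sense, no pattern of heterogeneity is worse than measuring each coordinate separately.

## IV. Convergence Analysis: Proof of Theorem 1

We first construct a convex Lyapunov function of one agent's state. We then sum it over the network.

### A. The Lyapunov Function

For a state $\Theta=(J,\xi)$ with $J\succ0$, put $S=J^{-1}$, $x=S\xi$, and $e=x-\theta^*$. Define

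$$V(\Theta)=\operatorname{tr}S+e^\top Je,\qquad Z=[\,S\;\;e\,],\qquad \Xi=JZ=[\,I\;\;\;\xi-J\theta^*\,].$$

Then $V=\|\Xi\|^2_{J^{-1}}$. Expanding the square shows that, for every $M\times(M+1)$ matrix $Z_0$,

$$V(\Theta)=2\operatorname{tr}(Z_0^\top\Xi)-\operatorname{tr}(Z_0^\top JZ_0)+\|\Xi-JZ_0\|_{J^{-1}}^2.\tag{13}$$

The first two terms are affine in $\Theta$. The last equals $\|Z-Z_0\|_J^2$ and vanishes at $Z_0=Z$. Hence $V$ is a maximum of affine functions and is convex. Also,

$$V\ge\|S\|_2+\|e\|^2/\|S\|_2\ge2\|e\|.\tag{14}$$

The following identity is the reason for the gains (4).

**Lemma 1.** *Compute $r_p,\gamma_p,k_p$ from a state $\Theta$ and an arbitrary reading $\bar y_p$. Let $\varepsilon_p=\bar y_p-H_p\theta^*$. Then*

$$4k_p\,r_p^\top H_pe+(2k_p-1)\big(\|H_pe\|^2-\gamma_p^2\big)=2k_p\|\varepsilon_p\|^2-\|H_pZ\|^2,\tag{15}$$

*and*

$$k_p\|\varepsilon_p\|^2\le\min\big\{\|\varepsilon_p\|^2,\ \|H_pZ\|^2\big\}.\tag{16}$$

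*Proof.* Drop the subscript, and let $d=\|He\|$. Then $\varepsilon=r+He$ and $\|HZ\|^2=\gamma^2+d^2$. Since $k\|r\|^2=(1-k)\gamma^2$, the right side of (15) equals

$$2(1-k)\gamma^2+4k\,r^\top He+2kd^2-\gamma^2-d^2,$$

which is the left side. The first bound in (16) holds because $k\le1$. For the second, the Cauchy–Schwarz inequality gives

$$k\|\varepsilon\|^2\le k(\|r\|+d)^2\le k(\|r\|^2+\gamma^2)\Big(1+\frac{d^2}{\gamma^2}\Big)=\gamma^2+d^2.\qquad\blacksquare$$

The left side of (15) will be the sensor's first-order contribution to the change in $V$. An uncompromised sensor lowers $V$ by $\|H_pZ\|^2$, up to noise. A compromised sensor can raise $V$ by at most the same expression, whatever it reports.

### B. One Step of the Recursion

Let $\bar w_p$ be the time average of $w_p$, and put

$$D_n=\mathcal G_{\mathcal P_n\cap\mathcal N}-\mathcal G_{\mathcal P_n\cap\mathcal A},\qquad \omega_n=\sum_{p\in\mathcal P_n\cap\mathcal N}\|\bar w_p\|^2,\qquad V_n=V(\Theta_n).$$

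Then $\sum_nD_n=D$. Assumption 2 gives $\|D_n\|_2\le1$ and $\|B_n\|_2\le1$.

**Lemma 2.** *Suppose that $J_l\succeq I/R$ for all $l$. Apply (6) with weights satisfying $\alpha R\le1/8$, $\kappa\le1/8$, and $\beta\le1/(4N)$. Then $\widetilde J_n\succ0$, and*

$$\begin{aligned}V(\widetilde\Theta_n)\le{}&(1-\kappa)V_n+3\kappa\operatorname{tr}S_n-\alpha\operatorname{tr}(Z_n^\top D_nZ_n)+2\alpha\omega_n+16\alpha^2R\|S_n\|^2\\&+\beta\sum_{l\in\Omega_n}\Big(V_l-V_n-\frac{\|Z_n-Z_l\|^2}{2R}\Big).\end{aligned}\tag{17}$$

*Proof.* Write (6) as the convex combination

$$\widetilde\Theta_n=\tfrac14(\Theta_n+4\alpha U_n)+\tfrac14(1-4\kappa)\Theta_n+\sum_{l\in\Omega_n}2\beta\,\frac{\Theta_n+\Theta_l}2+\big(\tfrac12-2\beta|\Omega_n|\big)\Theta_n.\tag{18}$$

We bound $V$ at each of the first three kinds of points.

*Innovation.* Let $a=4\alpha\le1/(2R)$, and drop the subscript $n$. The state $\Theta+aU$ has

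$$J'=J+aB\succeq \frac{I}{2R},\qquad \Xi'=\Xi+a[\,0\;\;\;Be+g\,].$$

Hence $\Xi'-J'Z=a[\,-BS\;\;\;g\,]$. Applying (13) to this state with $Z_0=Z$ gives

$$V(\Theta+aU)=V(\Theta)+a\big(2e^\top g+e^\top Be-\operatorname{tr}(SBS)\big)+a^2\big\|[\,-BS\;\;g\,]\big\|^2_{(J')^{-1}}.$$

The coefficient of $a$ is the sum of the left sides of (15) over $p\in\mathcal P_n$. Use the first bound in (16) for $p\in\mathcal N$, where $\varepsilon_p=\bar w_p$, and the second for $p\in\mathcal A$. The coefficient is then at most $-\operatorname{tr}(Z^\top D_nZ)+2\omega_n$.

For the quadratic term, $\|BS\|\le\|S\|$. Also $\|2k_pr_p\|\le\gamma_p$, so Assumption 2 gives $\|g\|^2\le\sum_p\gamma_p^2\le\|S\|^2$. Therefore

$$V(\Theta+aU)\le V(\Theta)-a\operatorname{tr}(Z^\top D_nZ)+2a\omega_n+4a^2R\|S\|^2.$$

*Forgetting.* Let $c=4\kappa\le1/2$. Scaling a state leaves $e$ unchanged, so

$$V((1-c)\Theta)=\frac{\operatorname{tr}S}{1-c}+(1-c)e^\top Je\le(1-c)V(\Theta)+3c\operatorname{tr}S.$$

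*Consensus.* Let $Z_0$ be the matrix $Z$ of the midpoint $(\Theta_n+\Theta_l)/2$. Averaging (13) for $\Theta_n$ and $\Theta_l$ gives

$$\frac{V_n+V_l}2-V\Big(\frac{\Theta_n+\Theta_l}2\Big)=\frac{\|Z_n-Z_0\|_{J_n}^2+\|Z_l-Z_0\|_{J_l}^2}2\ge\frac{\|Z_n-Z_l\|^2}{4R}.$$

Every point in (18) has a positive definite matrix component, so $\widetilde J_n\succ0$. Convexity of $V$ and the three bounds yield (17). $\blacksquare$

The weights (7) satisfy the hypotheses of Lemma 2. By induction and the reset rule, SWIFT is well defined and, on every sample path,

$$\operatorname{tr}S_n(t)\le R_t,\qquad \|x_n(t)\|\le R_t,\qquad \|\hat x_n(t)\|\le R_t,\qquad J_n(t)\preceq(t+1)I.\tag{19}$$

The last bound follows from (6), since $\|\alpha_tB_n\|_2\le1$.

### C. Network Behavior

Let $\chi=N/\lambda_{\min}(D)$. Since $\|D\|_2\le N$, we have $\chi\ge1$. Define

$$\mathbf V_t=\sum_nV_n(t),\qquad \omega(t)=\sum_n\omega_n(t),\qquad \nu_t=\frac{\kappa_t}{\alpha_t}=\frac{16M}{(t+16)^{2/3}},$$

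$$T=\Big\lceil\max\Big\{\frac{5(\chi+N)}{\beta\bar\lambda},\ 1+\|\theta^*\|^2\Big\}^6\Big\rceil.$$

Since $\bar\lambda\le N$, we have $\beta\bar\lambda\le1/4$ and $T>111$. For $t\ge T$,

$$R_t\ge M+\|\theta^*\|^2,\qquad \alpha_tR_t\le\frac{\beta\bar\lambda}{40(\chi+N)}\le\frac1{160\chi}.\tag{20}$$

**Lemma 3.** *For every $t\ge T$ and every agent $m$,*

$$\mathbb E[\mathbf V_{t+1}\mid\mathcal F_t]\le(1-\kappa_t)\mathbf V_t-\frac{\alpha_t}2\|e_m(t)\|_D^2+\alpha_t\big(2\omega(t)+21NM\chi\nu_t^2\big).$$

*Proof.* We first check that a reset cannot increase $V$. The reset state has $V=M+\|\theta^*\|^2\le R_t$. If $\operatorname{tr}\widetilde S_n>R_t$, then $V(\widetilde\Theta_n)>R_t$. If $\|\widetilde x_n\|>R_t$, then (14) gives $V(\widetilde\Theta_n)>2R_t-2\|\theta^*\|\ge R_t$. So (17) also bounds $V_n(t+1)$.

Let

$$\bar Z=\frac1N\sum_nZ_n,\qquad z=\|\bar Z\|_D,\qquad \delta^2=\sum_n\|Z_n-\bar Z\|^2.$$

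Note that $N\|\bar Z\|^2\le\chi z^2$.

Sum (17) over $n$. The terms $V_l-V_n$ cancel, and each edge contributes $-(\beta/R_t)\|Z_n-Z_l\|^2$. All states at time $t$ are $\mathcal F_t$-measurable, and $L(t)$ is independent of $\mathcal F_t$. The edge terms therefore have conditional mean at most $-\beta\bar\lambda\delta^2/R_t$. Thus

$$\mathbb E[\mathbf V_{t+1}\mid\mathcal F_t]\le(1-\kappa_t)\mathbf V_t+2\alpha_t\omega(t)+\alpha_t\Phi,$$

where

$$\Phi=-\sum_n\operatorname{tr}(Z_n^\top D_nZ_n)+16\alpha_tR_t\sum_n\|S_n\|^2+3\nu_t\sum_n\operatorname{tr}S_n-\frac{\beta\bar\lambda}{\alpha_tR_t}\delta^2.$$

Expanding each $Z_n$ around $\bar Z$ and using $\|D_n\|_2\le1$ gives

$$-\sum_n\operatorname{tr}(Z_n^\top D_nZ_n)\le-z^2+2\sqrt\chi\,z\delta+\delta^2\le-\tfrac89z^2+(9\chi+1)\delta^2.$$

Next, $\sum_n\|S_n\|^2\le N\|\bar Z\|^2+\delta^2\le\chi z^2+\delta^2$. By (20), the second term of $\Phi$ is at most $z^2/9+\delta^2$. The third term satisfies

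$$3\nu_t\sum_n\operatorname{tr}S_n\le3\nu_tN\sqrt M\,\|\bar Z\|\le3\nu_t\sqrt{NM\chi}\,z\le\tfrac19z^2+21NM\chi\nu_t^2.$$

By (20), the last term is at most $-40(\chi+N)\delta^2$. Adding these bounds,

$$\Phi\le-\tfrac23z^2-2N\delta^2+21NM\chi\nu_t^2.$$

Finally, $\|e_m\|_D\le\|Z_m\|_D\le z+\sqrt N\delta$. Hence $\frac12\|e_m\|_D^2\le\frac23z^2+2N\delta^2$, which completes the proof. $\blacksquare$

### D. Proof of Theorem 1

Fix an agent $m$, and let

$$\mathcal L_t=\|\hat x_m(t)-\theta^*\|_D^2+2\nu_t\mathbf V_t.$$

By convexity,

$$\|\hat x_m(t+1)-\theta^*\|_D^2\le(1-\kappa_t)\|\hat x_m(t)-\theta^*\|_D^2+\kappa_t\|e_m(t)\|_D^2.$$

Since $\nu_{t+1}\le\nu_t$ and $\nu_t\alpha_t=\kappa_t$, Lemma 3 cancels the last term. For $t\ge T$,

$$\mathbb E[\mathcal L_{t+1}\mid\mathcal F_t]\le(1-\kappa_t)\mathcal L_t+\kappa_tb_t,\qquad b_t=4\omega(t)+42NM\chi\nu_t^2.\tag{21}$$

Assumption 1 gives $\mathbb E\omega(t)=\sigma^2/(t+1)$. Put $u_t=(t+15)(t+14)\,\mathbb E\mathcal L_t$. Take expectations in (21) and multiply by $(t+16)(t+15)$. Since $t>111$,

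$$u_{t+1}\le u_t+2(t+15)\,\mathbb Eb_t\le u_t+9\sigma^2+C_0(t+16)^{-1/3},$$

where $C_0=84\cdot256\,NM^3\chi$. Summing, we obtain

$$t^2\,\mathbb E\mathcal L_t\le u_T+9\sigma^2t+\tfrac32C_0t^{2/3},\qquad t\ge T.$$

By (19), $\mathcal L_T\le4NR_T^2+2\nu_TN\big(R_T+4(T+1)R_T^2\big)$. So $u_T$ is polynomially bounded in the stated parameters. For $t<T$, (19) gives $\|\hat x_m(t)-\theta^*\|_D^2\le4NR_T^2$, which can be absorbed into $C/t^{4/3}$. This proves (8).

For (9), take $0\le\tau_0<1/2$ and let $Y_t=(t+16)^{2\tau_0}\mathcal L_t$. We have $(t+17)^{2\tau_0}(1-\kappa_t)\le(t+16)^{2\tau_0}$. So (21) gives, for $t\ge T$,

$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t+(t+17)^{2\tau_0}\kappa_tb_t.$$

The last term has expectation $O(t^{2\tau_0-2})$, so it is almost surely summable. By Lemma 5 in the Appendix, $Y_t$ converges almost surely. Since $\mathbb EY_t\to0$, Fatou's lemma shows that the limit is zero. As $D\succ0$, (9) follows. $\blacksquare$

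When the margin is known and there is no noise, the same recursion converges geometrically. We record the case of a single processor, which replaces the sum-of-squares program of [11] in this setting by repeated linear solves.

**Corollary 1.** *Let one processor hold all sensors. Suppose that there is no noise, $\mathcal G_{\mathcal P}=I$, and $D\succeq\eta I$ with $\eta>0$. Let $R_0\ge M+\|\theta^*\|^2$. Run (6) from $(I,0)$, without resets, with*

$$\kappa=\frac{\eta^2}{288M},\qquad R_t=(1-\kappa/2)^tR_0,\qquad \alpha_t=\frac{\eta}{32R_t}.$$

*Then $\|x(t)-\theta^*\|\le R_t/2$ for all $t$.*

*Proof.* By (14), it suffices to show that $V(t)\le R_t$. This holds at $t=0$. If it holds at $t$, then $J\succeq I/R_t$, and (17) gives

$$V(t+1)\le(1-\kappa)R_t+3\kappa\sqrt M\|S\|-\frac{\alpha_t\eta}2\|S\|^2\le(1-\kappa)R_t+\frac{9\kappa^2M}{2\alpha_t\eta}=R_{t+1}.\qquad\blacksquare$$

## V. Resilience Analysis: Proofs of Theorems 2 and 3

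### A. Proof of Theorem 2

Every positive semidefinite matrix is the Gramian of a sensor. Sensors with zero Gramian are omitted below.

(a) Let $G=X+Y$. If $G$ is singular, use two sensors with Gramians $X$ and $Y$. They cannot distinguish $0$ from a nonzero vector in $\ker G$.

Otherwise, let $m$ be the smallest generalized eigenvalue of $(X,G)$, with $Xu=mGu$ and $u^\top Gu=1$. Since $2X-G$ is not positive definite, $0\le m\le1/2$. Put $h=Gu$, and

$$X'=X-m\,hh^\top,\qquad Y'=Y-(1-m)hh^\top.$$

We have $Xu=mh$ and $Yu=(1-m)h$. The Cauchy–Schwarz inequality for the forms $X$ and $Y$ then gives $X',Y'\succeq0$. Also $X'u=0$.

Take four sensors with

$$\mathcal G_1=\mathcal G_2=m\,hh^\top,\qquad \mathcal G_3=(1-2m)hh^\top+Y',\qquad \mathcal G_4=X'.$$

Both $\{1,3\}$ and $\{2,3\}$ have type $(X,Y)$. Since $H_4u=0$, the constant readings $(0,H_2u,0,0)$ have two explanations. One is $\theta^*=0$ with $\mathcal A=\{2,3\}$. The other is $\theta^*=u$ with $\mathcal A=\{1,3\}$.

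(b) Take two noiseless sensors with Gramian $Y$. Add a third with $H_3=D^{1/2}$ and Gaussian noise of covariance $\sigma^2vv^\top$, where $\|v\|=1$. Both $\{1\}$ and $\{2\}$ have type $(X,Y)$. Let

$$\theta_\pm=\pm\frac{\sigma}{\sqrt t}D^{-1/2}v.$$

Under either parameter, the adversary can arrange that sensor 1 reports $H_1\theta_+$ and sensor 2 reports $H_2\theta_-$. Only sensor 3 is then informative.

With equal priors, the best test between $\theta_+$ and $\theta_-$ errs with the probability that a standard normal variable exceeds $1$. This probability is greater than $1/7$. Given an estimate, consider the test that selects the nearer parameter in $\|\cdot\|_D$. Whenever this test errs, the estimation error is at least $\sigma/\sqrt t$. The claim follows. $\blacksquare$

### B. Rescaling the Sensors

**Lemma 4.** *For $0<\rho_0<\rho$, there are invertible $W_p$ such that the Gramians of the matrices $W_pH_p$ satisfy $\mathcal G_{\mathcal P}\succ0$ and $\mathcal G_p\preceq\mathcal G_{\mathcal P}/\rho_0$ for all $p$.*

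*Proof.* Let the rows of $Q_p$ be an orthonormal basis of the row space of $H_p$. For $\Gamma\succeq I$, define

$$\mathcal G_p(\Gamma)=Q_p^\top(Q_p\Gamma Q_p^\top)^{-1}Q_p,\qquad f(\Gamma)=\sum_p\ln\det(Q_p\Gamma Q_p^\top)-\rho\ln\det\Gamma.$$

The matrix $\mathcal G_p(\Gamma)$ is positive semidefinite and has the same kernel as $H_p$. It is therefore the Gramian of $W_pH_p$ for some invertible $W_p$. Since $\Gamma^{1/2}\mathcal G_p(\Gamma)\Gamma^{1/2}$ is an orthogonal projection, $\mathcal G_p(\Gamma)\preceq\Gamma^{-1}$. It remains to find $\Gamma$ with

$$\sum_p\mathcal G_p(\Gamma)\succeq\rho_0\Gamma^{-1}.\tag{22}$$

We first show that $f$ is bounded below on $\{\Gamma\succeq I\}$. Fix an orthogonal matrix $O$ with columns $o_1,\dots,o_M$, and let $\mathcal U_i$ be the span of the first $i$ columns. Define

$$I_p=\{i:Q_po_i\notin Q_p\mathcal U_{i-1}\},\qquad m_i=|\{p:i\in I_p\}|.$$

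The square matrix $Q_pO_{I_p}$, formed from the columns indexed by $I_p$, is invertible. By (10),

$$\sum_{j\le i}m_j=\sum_p\dim(H_p\mathcal U_i)\ge\rho i.$$

Keep these index sets fixed. For orthogonal $O'$ in a neighborhood of $O$, the determinants of $Q_pO'_{I_p}$ stay bounded away from zero. Suppose that $\Gamma=O'\operatorname{diag}(\lambda_i)O'^\top$ with $\lambda_1\ge\dots\ge\lambda_M\ge1$. The Cauchy–Binet formula gives

$$f(\Gamma)\ge\sum_p\ln\big(\det Q_pO'_{I_p}\big)^2+\sum_i(m_i-\rho)\ln\lambda_i.$$

The last sum is nonnegative, by summation by parts. Finitely many such neighborhoods cover the orthogonal group, so $f$ is bounded below.

Now start from $\Gamma=I$. If (22) fails, choose $v$ with $v^\top\Gamma^{-1}v=1$ and $\sum_pv^\top\mathcal G_p(\Gamma)v<\rho_0$. Replace $\Gamma$ by $\Gamma+cvv^\top$, where $c=\rho/\rho_0-1$. By the matrix determinant lemma, $f$ changes by

$$\sum_p\ln\big(1+c\,v^\top\mathcal G_p(\Gamma)v\big)-\rho\ln(1+c)\le\rho-\rho_0-\rho\ln\frac\rho{\rho_0}<0.$$

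Each step lowers $f$ by at least a fixed amount. Hence (22) holds after finitely many steps. $\blacksquare$

This construction is carried out once, before deployment, and uses no measurements.

### C. Proof of Theorem 3

(a) Rescale as in Lemma 4, and put $\Pi_p=\rho_0\,\mathcal G_{\mathcal P}^{-1/2}\mathcal G_p\mathcal G_{\mathcal P}^{-1/2}$. Then $0\preceq\Pi_p\preceq I$ and $\sum_p\Pi_p=\rho_0I$. Condition (2) is equivalent to

$$\lambda_{\max}\Big(\sum_{p\in\mathcal A}\Pi_p\Big)<\frac{\rho_0}2.$$

This holds whenever $|\mathcal A|<\rho_0/2$.

For random $\mathcal A$, let $X_p=\mathbf 1_{\{p\in\mathcal A\}}\Pi_p$ and $\psi(s)=\ln(1-\epsilon+\epsilon e^s)$. The function $\psi$ is convex and vanishes at zero. Working in an eigenbasis of $\Pi_p$, we get, for $s>0$,

$$\ln\mathbb Ee^{sX_p}\preceq\psi(s\Pi_p)\preceq\psi(s)\Pi_p.$$

Lemma 6 in the Appendix and the monotonicity of $\operatorname{tr}\exp$ now give

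$$\mathbb P\big(\text{(2) fails}\big)\le M\big(e^{-s/2}(1-\epsilon+\epsilon e^s)\big)^{\rho_0}.$$

Choosing $e^s=(1-\epsilon)/\epsilon$ yields (11).

(b) At least $j$ coordinates are nonzero on any $j$-dimensional subspace, with equality for coordinate subspaces. So the redundancy is $\rho$.

Draw $\theta^*$ uniformly from $\{\pm1\}^M$, and let each compromised sensor report the negative of its true value. The $M$ coordinates give independent decision problems, and a majority vote is optimal in each. Its error probability is at least

$$\frac12\binom{\rho}{\lceil\rho/2\rceil}\epsilon^{\lceil\rho/2\rceil}(1-\epsilon)^{\lfloor\rho/2\rfloor}\ge\frac{\sqrt\epsilon}{2(\rho+1)}\big(4\epsilon(1-\epsilon)\big)^{\rho/2}=:\pi.$$

The readings are constant in time, so the limit of any estimator is a decision based on a single snapshot. It equals $\theta^*$ with probability at most $(1-\pi)^M\le e^{-M\pi}$. The same bound then holds for some fixed $\theta^*$. $\blacksquare$

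## VI. Examples

We compare (2) with earlier conditions through two analytical examples. Both use scalar sensors, $H_p=h_p^\top$.

### A. Unit Measurement Vectors

Let $\|h_p\|=1$, as in [1]. For any unit vector $u$, taking $v_p=h_p^\top u$ in (1) gives $\|\mathcal G_{\mathcal A}u\|\le\Delta_{\mathcal A}$. Thus **(1) implies (2)**.

Taking independent random signs $v_p$ gives $\Delta_{\mathcal A}^2\ge|\mathcal A|$. Taking a trace gives $\lambda_{\min}(\mathcal G_{\mathcal N})\le P/M$. So (1) forces $|\mathcal A|<(P/M)^2$.

For example, take $P=cM\ln M$ vectors in general position. Condition (1) admits fewer than $c^2\ln^2M$ compromised streams. By Theorem 3, SWIFT withstands a random fraction $\epsilon<1/2$ of all $P$ streams, with probability tending to one, once $c>2/\ln\frac1{4\epsilon(1-\epsilon)}$.

### B. Saturation Does Not Attain Information Majority

Let $N\ge4$, and let $q>N$ be a power of two. Let $F$ be an orthogonal $q\times q$ matrix with entries $\pm q^{-1/2}$. Write $\theta=(\theta_1,\dots,\theta_N)$ with $\theta_i\in\mathbb R^q$. Agent $j$ owns $(N-1)q$ scalar sensors, which measure the coordinates of

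$$\theta_i+N^{-1/2}F\theta_j,\qquad i\ne j.$$

All measurement vectors have the same norm. The triangle inequality gives $\mathcal G_{\mathcal P_j}\preceq4I$ and $\mathcal G_{\mathcal P}\succeq\frac{N-1}4I$. Each agent therefore holds at most a fraction $16/(N-1)$ of the information in any direction. For $N\ge34$, SWIFT withstands the compromise of any one agent.

Now fix any weights $c_p\ge0$, not all zero. Let $u$ be the $g$-th basis vector of block $j$, and let $\mathcal A=\mathcal P_j$. Every sensor in $\mathcal A$ has $|h_p^\top u|=(Nq)^{-1/2}$. Outside $\mathcal A$, we have $h_p^\top u=1$ for the sensors that measure coordinate $g$ with $i=j$, and $h_p^\top u=0$ otherwise. Consider the inequality

$$\sum_{p\in\mathcal A}c_p|h_p^\top u|>\sum_{p\in\mathcal N}c_p|h_p^\top u|.\tag{23}$$

Summed over all $(j,g)$, its left side is $\sqrt{q/N}\sum_pc_p$ and its right side is $\sum_pc_p$. Since $q>N$, (23) holds for some $(j,g)$.

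For this choice, the noiseless attack $a_p=h_p^\top u$ makes the weighted $\ell_1$ loss smaller at $\theta^*+u$ than at $\theta^*$.

The same choice defeats SAGE, even with individual thresholds $c_p\gamma_t$ and arbitrary positive step sizes. The adversary saturates each compromised innovation with the sign of $h_p^\top u$. The consensus terms cancel in $\sum_nx_n(t)$, so (23) makes $u^\top\sum_nx_n(t)$ nondecreasing. Starting from zero, the estimates cannot converge to $\theta^*=-u$.

The null space condition and (2) are incomparable. With $M=1$, gains $(3,2,2)$, and the first sensor compromised, $\ell_1$ minimization succeeds although (2) fails.

## VII. Conclusion

The majority rule for identical sensors extends to heterogeneous sensors when information is counted direction by direction. SWIFT attains this rule on any network that is connected on average. Its leading error term is minimax optimal, up to an absolute constant, among models with the same Gramians and total noise. After rescaling, it also attains the sharp redundancy threshold for randomly located attacks.

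Our results have three limitations. They do not show that $2s$-sparse observability alone suffices, since some attack sets of size $s$ may then violate (2). The polynomial in the transient bound has high degree, and we have not optimized the weights or tested them numerically. Finally, the agents exchange matrices. It remains open whether a comparably simple recursion attains (2) with messages of length $O(M)$.

## Appendix

We use the following two published results.

**Lemma 5 (Robbins and Siegmund [23]).** *Let $Y_t$ and $c_t$ be nonnegative, integrable, and $\mathcal F_t$-measurable. Suppose that $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t+c_t$ and that $\sum_tc_t<\infty$ almost surely. Then $Y_t$ converges almost surely to a finite limit.*

**Lemma 6 (Tropp [24, Theorem 3.6]).** *Let $X_p$ be finitely many independent, bounded, random symmetric matrices of the same size. For all real $c$ and all $s>0$,*

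$$\mathbb P\Big(\lambda_{\max}\Big(\sum_pX_p\Big)\ge c\Big)\le e^{-sc}\operatorname{tr}\exp\Big(\sum_p\ln\mathbb Ee^{sX_p}\Big).$$
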